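# Robust Thompson Sampling for Every Prior: The Optimal Cost of Reward Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling can exploit arbitrary prior knowledge, and with an informative prior its regret can lie far below the minimax rate. Existing guarantees against reward poisoning do not retain this advantage. We determine the cost of retaining it. Consider a linear bandit with $N$ fixed arms in dimension $d$, bounded means, Gaussian noise, and a strong attacker with budget $C$. We construct a reward filter behind which unmodified Thompson sampling, with any prior, suffers at most $1+\epsilon$ times its own uncorrupted Bayesian regret plus $\widetilde O(\epsilon^{-2}d\sqrt{\min\{d,\ln N\}}\,C)$. For stochastic multi-armed bandits the added term is $\widetilde O(\epsilon^{-2}NC)$. We prove that the dependence on $d$, $N$ and $C$ is optimal among all algorithms, up to logarithmic factors. In particular, with many arms, preserving the regret of Thompson sampling costs $\widetilde\Theta(d^{3/2}C)$, although preserving the minimax rate costs only $\widetilde\Theta(dC)$.

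## 1 Introduction

In a Bayesian bandit problem, the learner begins with a prior over the rewards and refines it by pulling arms. Thompson sampling (Thompson, 1933) plays each arm with its posterior probability of being optimal. Its use of the prior has three consequences.

- **Regret adapts to the prior.** The Bayesian regret is controlled by the entropy of the optimal arm (Russo & Van Roy, 2016), and for some priors it stays bounded (Bubeck & Liu, 2013).
- **One rule handles every structure.** Sparsity, clusters and correlations between arms all enter through the posterior.
- **Small errors can be decisive.** A prior may link a slight difference in one reward to the identity of the best arm. A slight perturbation of that reward then misleads the posterior.

Xu, Wang & Singh (2024) initiated the study of Thompson sampling that withstands reward poisoning. Prior information is their first reason for preferring the method, and the obstacle they identify is that poisoned rewards do not determine the true posterior. For Gaussian priors they design substitute posteriors. These give regret $O(\sqrt{NT\ln N}+NC+N)$ in stochastic bandits and $\widetilde O(d^{3/2}\sqrt T+d^{3/2}C)$ in linear contextual bandits. They suggest that other priors could be treated similarly.

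These bounds do not improve when the prior is informative. Neither does the minimax-optimal bound $\widetilde O(d\sqrt T+dC)$ of He et al. (2022). This leaves a basic question. Let $R_{\rm TS}(T)$ be the regret that Thompson sampling actually attains with a given prior and no attacker. How much more must a learner pay when the rewards are poisoned?

**This work.** We answer the question up to logarithmic factors. Write $h=\min\{d,\ln N\}$. For every prior and every attack with budget $C\ge1$, our algorithm has Bayesian regret at most
$$(1+\epsilon)\,R_{\rm TS}(T)+\widetilde O\big(\epsilon^{-2}d\sqrt h\,C\big).$$
The first term is the true regret of Thompson sampling, so every upper bound on it carries over to the poisoned setting. Conversely, there are priors with $R_{\rm TS}(T)\le C$ on which every algorithm can be forced to suffer $\widetilde\Omega(d\sqrt h\,C)$.

The upper bound rests on two ideas. The first is to leave the posterior unchanged and feed it synthetic rewards, whose joint law over the whole run is nearly that of clean rewards. This works for any bandit algorithm, at a cost governed by its cumulative *squared* regret. The second is a potential argument showing that this squared regret is $\widetilde O(dh)$ for Thompson sampling under every prior. We also show that the guarantee fails for general benchmark algorithms, and that it fails when the arms change from round to round.

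## 2 Related Work

**Thompson Sampling with General Priors:** Russo & Van Roy (2016) introduced the information ratio. Dong & Van Roy (2018) extended it to large action sets by quantization. Lattimore & Szepesvári (2019) and Bubeck & Sellke (2020) replaced the entropy with other potentials. Our squared-regret bound follows this method. Its potential is a log-determinant with weights raised to a power slightly below one, a device similar to one in the barrier of Lee & Sidford (2014).

**Robust Bandit Algorithms:** Lykouris et al. (2018) and Gupta et al. (2019) study an attacker who moves before seeing the arm. Against such an attacker, Jin & Zhou (2026) preserve the Lai–Robbins constant in unstructured Gaussian bandits. An attacker who sees the arm defeats standard algorithms cheaply (Jun et al., 2018). Defenses against it are known for linear rewards (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024), kernels (Bogunovic et al., 2022), general function classes (Ye et al., 2023), and adversarial linear rewards (Di & Gu, 2026). To our knowledge, no earlier defense competes with the actual regret of Thompson sampling under a general prior.

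**Sampling and Simulation Tools:** Our filter builds on four known ideas. Its sampling rule and the determinant argument behind it are adapted from online row sampling (Cohen et al., 2016). Raghavan et al. (2018) simulate a fresh Gaussian reward from previously collected data. Bogunovic et al. (2021; 2022) repeat arms to dilute corruption. Hiding a bounded shift under added noise is the Gaussian mechanism of differential privacy (Dwork & Roth, 2014). Our lower bound uses a form of soft covering (Wyner, 1975) that holds uniformly over adaptive policies.

## 3 Preliminaries

### 3.1 Linear and Stochastic Bandit Settings

The arms form a fixed set $\mathcal X\subset\mathbb R^d$ of $N\ge2$ vectors of norm at most one. The parameter $\mu$ is drawn from a prior $\rho$. We assume only that $\|\mu\|\le\sqrt d$ and $|x^\top\mu|\le1$ for all $x\in\mathcal X$, almost surely. The stochastic multi-armed bandit (MAB) is the case $d=N$ and $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_N\}$.

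There are $T\ge3$ rounds. In round $t$ the learner plays $x(t)$, which generates the clean reward $r^o(t)=x(t)^\top\mu+\xi(t)$. The noise terms $\xi(t)$ are independent standard normals. Let $x^*$ be an optimal arm, chosen uniformly in case of ties. Define
$$\Delta(x)=(x^*-x)^\top\mu\in[0,2],\qquad \mathcal R(T)=\sum_{t\le T}\Delta(x(t)).$$
Expectations include the draw of $\mu$. We write $\|x\|_M^2=x^\top Mx$, and we use the lifted vectors $\bar x=(x,1)$ and $\bar\mu=(\mu,0)$. The notation $O(\cdot)$ hides only absolute constants.

### 3.2 Strong Reward Poisoning Attack

The learner observes $r^o(t)+c(t)$. The attacker chooses $c(t)$ knowing $\mu$, the algorithm, all randomness used so far, the arm $x(t)$ and the reward $r^o(t)$. Its only constraint is $\sum_t|c(t)|\le C$.

### 3.3 Thompson Sampling

An algorithm $\mathcal A$ maps each history $\mathcal H_{s-1}=(x_1,y_1,\dots,x_{s-1},y_{s-1})$ of arms and rewards to a distribution for the next arm $x_s$. A *clean run* of $\mathcal A$ has no attacker, and $R_{\mathcal A}(T)$ denotes its expected regret. Thompson sampling (TS) draws a fresh copy of $(\mu,x^*)$ from the posterior and plays the sampled optimal arm.

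## 4 Robust Thompson Sampling for Arbitrary Priors

A general posterior can react sharply to a small change in its data. We therefore aim to preserve the *distribution* of the data. Thompson sampling runs on its own clock, in steps $s=1,2,\dots$, and a filter answers its requests for rewards.

The filter keeps a reserve of unused information: a matrix $W$ and a vector $f$ whose intended law is $\mathcal N(W\bar\mu,W)$. A reward for arm $x$ can be split off from $f$, leaving an independent reserve with matrix $W-\bar x\bar x^\top$.

Occasionally the filter refills the reserve by playing the requested arm for a batch of real rounds. A batch credited as $m$ observations contains about $m+C\sqrt m$ pulls. The surplus accuracy is replaced by fresh noise, which hides the attack. In Algorithm 1, all $z_s$ and $\zeta_s$ are fresh standard normals.

> **Algorithm 1: Filtered Thompson Sampling**
>
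> **Params:** accuracy $\epsilon\in(0,1]$, robustness level $\overline C\ge1$, base algorithm $\mathcal A$ (by default, TS with prior $\rho$).
>
> Set $\kappa=\epsilon/3$, $\beta=\kappa/12$, $\eta=\kappa/(4\sqrt{\ln T})$ and $\lambda=\eta^2/d$.
>
> Set $W=\lambda I_{d+1}$ and $f=\sqrt\lambda\,z_0$, where $z_0\sim\mathcal N(0,I_{d+1})$.
>
> **For** $s=1,2,\dots$, until $T$ real rounds have been played:
>
> 1. Get an arm $x_s$ from $\mathcal A$. Set
> $$q_s=\min\{1,\|\bar x_s\|_{W^{-1}}^2/\beta\},\qquad m_s=\frac{1+\kappa}{q_s},\qquad n_s=\Big\lceil m_s+\frac{\overline C}{\eta}\sqrt{m_s}\Big\rceil.$$
> 2. Draw $b_s\sim{\rm Bernoulli}(q_s)$. If $b_s=1$, play $x_s$ for $n_s$ rounds, let $\hat r_s$ be the average observed reward, and update
> $$f\leftarrow f+m_s\big(\hat r_s+\sqrt{1/m_s-1/n_s}\;z_s\big)\bar x_s,\qquad W\leftarrow W+m_s\bar x_s\bar x_s^\top.$$
> 3. Give $\mathcal A$ the reward $y_s=\bar x_s^\top W^{-1}f+\sqrt{1-\|\bar x_s\|^2_{W^{-1}}}\;\zeta_s$.
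> 4. Update $f\leftarrow f-y_s\bar x_s$ and $W\leftarrow W-\bar x_s\bar x_s^\top$.

The filter does not use the prior. It runs for at most $T$ steps, each requiring one call to $\mathcal A$ and $O(d^2)$ operations for the updates.

**Theorem 4.1.** *Let $h=\min\{d,\ln N\}$ and $L=\ln(dT/\epsilon)$. For every prior and every attack with budget $C\le\overline C$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(T)]\le(1+\epsilon)R_{\rm TS}(T)+O\big(\epsilon^{-2}L^2\,d\sqrt h\;\overline C\big).$$
*In the stochastic MAB setting, the last term is $O(\epsilon^{-2}L^2N\overline C)$.*

**Proof Sketch:** Full proofs are in Appendix A. For a clean run of $\mathcal A$, define the squared regret
$$Q_{\mathcal A}=\sum_{s\le T}\mathbb E\Big[\big(\mathbb E[\Delta(x_s)\mid\mathcal H_{s-1},x_s]\big)^2\Big].$$
Theorem 4.1 combines the following two results.

**Theorem 4.2.** *For every base algorithm $\mathcal A$, every prior and every attack with budget $C\le\overline C$, Algorithm 1 satisfies*
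$$\mathbb E[\mathcal R(T)]\le(1+\epsilon)R_{\mathcal A}(T)+O\big(\epsilon^{-2}L\,\overline C\sqrt{d\,Q_{\mathcal A}}\big)+2.$$

**Theorem 4.3.** *For every prior, $Q_{\rm TS}=O(d\ln(KdT)\ln(dT))$, where $K=\min\{N,(1+2dT)^d\}$.*

For Theorem 4.2, a change of measure removes the attacker. Step $s$ then uses about $1+\kappa+(\overline C/\eta)\sqrt{q_s}$ pulls on average, and $\sum_s\mathbb E q_s=\widetilde O(d/\epsilon^2)$. Cauchy–Schwarz gives the bound. Since $\rho$ may be a point mass, this theorem also applies to each fixed instance.

For Theorem 4.3, the usual information ratio does not suffice, because it averages over the played arm before squaring. The surplus pulls fall most heavily on rarely played arms, so we must square first. Our potential weights the information gained about each arm by that arm's leverage.

**Corruption level $C$ known to the learner:** Take $\overline C=\max\{C,1\}$. Section 5 shows that the resulting cost is optimal up to logarithmic factors.

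**Corruption level $C$ unknown to the learner:** The number $R_{\rm TS}(T)$ is determined by the prior. Take $\overline C$ to be a small constant times $\epsilon^3R_{\rm TS}(T)/(L^2d\sqrt h)$, provided this is at least one. The regret is then at most $(1+2\epsilon)R_{\rm TS}(T)$ for all $C\le\overline C$. Against strong attacks, some such threshold is unavoidable in general (He et al., 2022, Theorem 4.12).

**Rewards in $[0,1]$:** The filter can treat non-Gaussian noise as additional corruption. Modify line 2 by clipping each observed reward to $[0,1]$. Then compute the batch's empirical variance $\hat v_s\le1/4$, and add an independent $\mathcal N(0,(1-\hat v_s)/n_s)$ variable to $\hat r_s$.

**Theorem 4.4.** *Suppose that, given $\mu$, each arm $x$ has an arbitrary unknown reward distribution on $[0,1]$ with mean $x^\top\mu$. There is an absolute constant $c$ such that the modified algorithm satisfies the bounds of Theorem 4.1 whenever $\overline C\ge2C+c\,\epsilon^{-1}L^{3/2}\sqrt d$. Here $R_{\rm TS}(T)$ is still the clean regret in the Gaussian model.*

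## 5 Lower Bounds

The minimax corruption term is $dC$, so the factor $\sqrt h$ in Theorem 4.1 might seem to be an artifact of the filter. In fact no algorithm avoids it.

**Theorem 5.1.** *There are absolute constants $c,d_0>0$ with the following property. Let $N\ge d\ge d_0$, and let $C$ be an integer with $d^3\ln^2T\le C\le\sqrt{T/d^3}$. There exist a set of at most $N$ arms in $\mathbb R^d$ and a prior on the unit ball such that:*

1. *$R_{\rm TS}(T)\le C$.*
2. *For every algorithm, even one that knows the prior, $C$ and $T$, some attack with budget $C$ forces*
$$\mathbb E[\mathcal R(T)]\ge c\,dC\max\Big\{1,\frac{\sqrt h}{\ln d}\Big\}.$$

*When $N=d$, the instance is a stochastic MAB.*

Thus any guarantee of the form $F_1R_{\rm TS}(T)+F_2C$ has $F_1+F_2=\Omega(d\sqrt h/\ln d)$. The hypotheses allow $T=d^{10}$, so logarithmic factors in $T$ cannot absorb this bound.

**Proof Sketch:** Full proofs are in Appendix B. Half of the coordinates hide one of $e^{\Theta(h)}$ nearly orthogonal codewords. The other half carry *probe* arms, each with a weak signal $\pm\theta$. The parity of these signs decides between two almost equally good arms.

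With probability one half, the hidden codeword has no corresponding arm, and the optimal arms are probes. Otherwise the probes have a gap of order $A$. No policy can distinguish these cases in fewer than about $dh/A^2$ rounds. Thompson sampling therefore keeps probing, and it learns every sign even when $A/\theta\approx\sqrt h$.

An attacker can reverse any one sign for $C/\theta$ pulls. A robust learner must pull most probes that often, at a total cost of order $d\cdot(C/\theta)\cdot A\approx d\sqrt h\,C$.

**Other benchmarks and changing arms:** The next result shows that Theorem 4.1 extends neither to arbitrary benchmark algorithms nor to contextual bandits.

**Proposition 5.2.** *Let $d=2$ and let $C$ be an integer.*

*(a) For $C\ge16$ and $T=C^3$, there are three fixed arms and a prior for which some algorithm has clean regret $O(C\ln C)$, while an attack with budget $C$ forces regret $\Omega(C^{3/2})$ on every algorithm.*

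*(b) For $1\le C\le T/4$, there is a two-armed linear contextual bandit with i.i.d. contexts and a prior for which $R_{\rm TS}(T)\le9\sqrt T/C$, while an attack with budget $C$ forces regret $\Omega(\sqrt T)$ on every algorithm.*

## 6 Conclusion and Limitation

With fixed arms, the regret of Thompson sampling under any prior can be preserved under reward poisoning. The optimal additive cost is $\widetilde\Theta(d\sqrt{\min\{d,\ln N\}}\,C)$.

Our upper and lower bounds differ by logarithmic factors, and we have not optimized the dependence on $\epsilon$. Theorem 4.1 is a Bayesian guarantee for a correctly specified prior with bounded means. For rewards in $[0,1]$, we match Thompson sampling in the Gaussian model. We do not prove the analogous comparison for a Bernoulli likelihood. The work is theoretical and includes no experiments.

## A Proof for Section 4

### A.1 Proof of Theorems 4.1 and 4.2

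For the analysis, we run Algorithm 1 for exactly $T$ steps and extend the environment with clean rewards after round $T$. The quantity $\mathcal R(T)$ still counts only the first $T$ real rounds. Let $W_s$ and $f_s$ be the values at the start of step $s$, and let $B=\sum_{s\le T}b_s$ be the number of batches.

The first lemma holds whatever rewards are observed.

**Lemma A.1.**

*(a) Every $W_s$ is positive definite, and line 3 is well defined.*

*(b) At least $s$ real rounds have been played by the end of step $s$.*

*(c) There is a number $\overline B=O(\epsilon^{-2}dL)$ such that $\sum_{s\le T}\mathbb Eq_s=\mathbb EB\le\overline B$ and $\Pr(B>\overline B)\le2/T$.*

The *ideal run* of Algorithm 1 has Gaussian noise, no attacker, and the initial vector $f_1=\lambda\bar\mu+\sqrt\lambda z_0$.

**Lemma A.2.** *In the ideal run, $(\mu,(x_s,y_s)_{s\le T})$ has the law of a clean run of $\mathcal A$. Moreover, $q_s$ and $\mu$ are conditionally independent given $(\mathcal H_{s-1},x_s)$.*

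In the actual run, each batch average has the form
$$\hat r_s=x_s^\top\mu+\frac{\xi_s}{\sqrt{n_s}}+\frac{\tilde c_s}{n_s}.\tag{1}$$
Here $\xi_s$ is standard normal and independent of everything preceding the batch. Both $\xi_s$ and $\tilde c_s$ are determined before $z_s$ is drawn. The term $\tilde c_s$ is the sum of the perturbations in the batch, and we set it to zero when $b_s=0$. Hence $\sum_s\tilde c_s^2\le C^2$.

**Lemma A.3.** *Suppose a run admits a representation (1) with these independence and timing properties, and $\Pr(\sum_s\tilde c_s^2>\overline C^2)\le p$. Then*
$$\mathbb E[\mathcal R(T)]\le e^\kappa\,\mathbb E_{\rm ideal}[\mathcal R(T)]+2+2Tp.$$

*Proof of Theorem 4.2.* We first bound the regret of the ideal run. Gaps are nonnegative, so Lemma A.1(b) gives $\mathcal R(T)\le\sum_{s\le T}b_sn_s\Delta(x_s)$. Since $\overline C/\eta\ge12$,
$$q_sn_s\le1+\kappa+\frac{\overline C}\eta\sqrt{(1+\kappa)q_s}+q_s\le1+\kappa+\frac{2\overline C}\eta\sqrt{q_s}.$$
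By Lemma A.2, $\sum_s\mathbb E_{\rm ideal}\Delta(x_s)=R_{\mathcal A}(T)$ and
$$\mathbb E_{\rm ideal}\big[\sqrt{q_s}\,\Delta(x_s)\big]=\mathbb E_{\rm ideal}\big[\sqrt{q_s}\;\mathbb E[\Delta(x_s)\mid\mathcal H_{s-1},x_s]\big].$$
Cauchy–Schwarz and Lemma A.1(c) now yield
$$\mathbb E_{\rm ideal}[\mathcal R(T)]\le(1+\kappa)R_{\mathcal A}(T)+\frac{2\overline C}{\eta}\sqrt{\overline B\,Q_{\mathcal A}}.\tag{2}$$
Apply Lemma A.3 with $p=0$. The result follows from $e^\kappa(1+\kappa)\le e^{2\epsilon/3}\le1+\epsilon$ and $1/\eta=O(\sqrt L/\epsilon)$. ∎

*Proof of Theorem 4.1.* Substitute Theorem 4.3 into Theorem 4.2. The additive term is $O(\epsilon^{-2}L^{3/2}d\,\overline C\sqrt{\ln(KdT)})$. In general $\ln(KdT)=O(hL)$. When $N=d$, it is $O(L)$. ∎

### A.2 Proof of Lemma A.1

Put $\ell_s=\|\bar x_s\|^2_{W_s^{-1}}$. The updates give
$$W_{s+1}=W_s+(b_sm_s-1)\bar x_s\bar x_s^\top.\tag{3}$$

(a) If $b_s=1$, then $W_{s+1}\succeq W_s$ because $m_s>1$. If $b_s=0$, then $q_s<1$, so $\ell_s<\beta<1$ and $W_{s+1}\succ0$. The matrix in line 3 is $W=W_{s+1}+\bar x_s\bar x_s^\top$, which implies $\|\bar x_s\|_{W^{-1}}<1$.

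(b) The last diagonal entry of $W_{s+1}$ is $\lambda+\sum_{u\le s}b_um_u-s>0$. Thus the integer $\sum_{u\le s}b_un_u$ exceeds $s-\lambda>s-1$.

(c) By (3), $\det W_{s+1}/\det W_s=1+Z$, where $Z=(b_sm_s-1)\ell_s$. Let $\gamma=\kappa\beta/2$, and condition on everything preceding $b_s$. We claim that
$$\mathbb E\frac1{1+Z}\le1-\gamma q_s.$$
If $q_s=1$, then $Z=\kappa\ell_s\ge2\gamma$, and the claim follows. If $q_s<1$, then $\ell_s=\beta q_s$, so
$$Z\ge-\tfrac12,\qquad\mathbb EZ=\kappa\beta q_s,\qquad\mathbb EZ^2\le q_s(1+\kappa)^2\beta^2+\ell_s^2\le3\beta^2q_s.$$
The claim then follows from $1/(1+Z)\le1-Z+2Z^2$ and $6\beta=\kappa/2$.

Since $Z\ge0$ when $b_s=1$, we obtain $\mathbb E[(1+\gamma)^{b_s}/(1+Z)]\le1-\gamma q_s+\gamma q_s=1$. Consequently
$$X=(1+\gamma)^B\frac{\det W_1}{\det W_{T+1}}\quad\text{satisfies}\quad\mathbb EX\le1.$$
Let $Y=\operatorname{tr}(W_{T+1})/((d+1)\lambda)$. The coefficient $b_sm_s-1$ in (3) has conditional mean $\kappa$, so $\mathbb EY\le1+T/\lambda$. By the AM–GM inequality,
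$$B\ln(1+\gamma)\le\ln X+(d+1)\ln Y.$$
Take $\overline B=(d+2)\ln\big(T(1+T/\lambda)\big)/\ln(1+\gamma)$. Jensen's inequality gives the bound in expectation. Markov's inequality for $X$ and for $Y$ gives the tail bound. ∎

### A.3 Proof of Lemma A.2

Let $\mathcal G_s$ be generated by $\mu$ and $(x_u,b_u,y_u)_{u<s}$. We show by induction that $f_s\sim\mathcal N(W_s\bar\mu,W_s)$ given $\mathcal G_s$. This holds for $s=1$.

Given $\mathcal G_s$, the pair $(x_s,b_s)$ is independent of $f_s$, so we may condition on it as well. If $b_s=1$, the scalar $\hat r_s+\sqrt{1/m_s-1/n_s}\,z_s$ has law $\mathcal N(x_s^\top\mu,1/m_s)$ and is independent of $f_s$. In either case, $f\sim\mathcal N(W\bar\mu,W)$ after line 2.

The pair $(f,y_s)$ is then jointly Gaussian, with
$$\mathbb Ey_s=x_s^\top\mu,\qquad\operatorname{Var}(y_s)=1,\qquad\operatorname{Cov}(f,y_s)=\bar x_s.$$
It follows that $f_{s+1}=f-y_s\bar x_s$ is uncorrelated with $y_s$, and hence independent of it. Its mean is $W_{s+1}\bar\mu$ and its covariance is $W-\bar x_s\bar x_s^\top=W_{s+1}$. This completes the induction.

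We have also shown that $y_s\sim\mathcal N(x_s^\top\mu,1)$ given $(\mathcal G_s,x_s,b_s)$, which proves the first assertion. With $\phi$ the standard normal density, the joint law of $\mu$ and $(x_u,b_u,y_u)_u$ factors as
$$\rho(d\mu)\prod_u\mathcal A(x_u\mid\mathcal H_{u-1})\;q_u^{b_u}(1-q_u)^{1-b_u}\;\phi(y_u-x_u^\top\mu).$$
By (3), $q_u$ depends only on $x_1,\dots,x_u$ and $b_1,\dots,b_{u-1}$. The factors involving the coins therefore do not involve $\mu$, which proves the second assertion. ∎

### A.4 Proof of Lemma A.3

Modify the run by setting $\tilde c_s=0$ from the first step at which the sum of squares would exceed $\overline C^2$. This changes the expected regret by at most $2Tp$. We may thus assume that $\sum_s\tilde c_s^2\le\overline C^2$ always.

Put $\sigma_s=\sqrt{1/m_s-1/n_s}$. The choice of $n_s$ gives
$$n_s\sigma_s=\sqrt{\frac{n_s(n_s-m_s)}{m_s}}\ge\frac{n_s-m_s}{\sqrt{m_s}}\ge\frac{\overline C}\eta.$$
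Define $u_0=-\sqrt\lambda\,\bar\mu$ and $u_s=\tilde c_s/(n_s\sigma_s)$ for $s\ge1$. Each $u_s$ is determined before $z_s$ is drawn, and $U:=\sum_{s=0}^T\|u_s\|^2\le2\eta^2$. Writing $z_s'=z_s+u_s$, we have
$$f_1=\lambda\bar\mu+\sqrt\lambda z_0',\qquad\hat r_s+\sigma_sz_s=x_s^\top\mu+\xi_s/\sqrt{n_s}+\sigma_sz'_s.\tag{4}$$

Let $S=\sum_{s=0}^T\langle u_s,z_s\rangle$, and consider the measure with density $e^{-S-U/2}$ relative to the actual one. It changes the conditional law of each $z_s$ so that $z'_s$ is standard normal given the past. It leaves every other conditional law unchanged. By (4), the learner performs the ideal run under this measure.

Since $0\le\mathcal R(T)\le2T$, it follows that
$$\mathbb E[\mathcal R(T)]\le e^\kappa\,\mathbb E_{\rm ideal}[\mathcal R(T)]+2T\Pr(S+U/2>\kappa).$$
For every real $t$ we have $\mathbb Ee^{tS-t^2U/2}=1$, and so $\mathbb Ee^{tS}\le e^{t^2\eta^2}$. Also $U/2\le\kappa/2$. The last probability is therefore at most $\Pr(S>\kappa/2)\le e^{-\kappa^2/(16\eta^2)}=1/T$. ∎

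### A.5 Proof of Theorem 4.3

We prove a stronger statement, which is also needed for the lower bound.

**Lemma A.4.** *Let $J\in\{1,\dots,K\}$ be a function of $(\mu,x^*)$. Suppose that $a_1,\dots,a_K\in\mathcal X$ satisfy $\|x^*-a_J\|\le1/(dT)$ almost surely. In a clean run of TS, put $D_t=\mathbb E[\Delta(x_t)\mid\mathcal H_{t-1},x_t,J]$. Then*
$$\sum_{t\le T}\mathbb ED_t^2=O\big(d\ln(KdT)\ln(dT)\big).$$

To deduce Theorem 4.3, take a maximal $1/(dT)$-separated subset of $\mathcal X$. It has at most $\min\{N,(1+2dT)^d\}$ points. Let $J$ index the point nearest to $x^*$. Conditional Jensen gives $Q_{\rm TS}\le\sum_t\mathbb ED_t^2$.

*Proof of Lemma A.4.* Let $\delta=(dT)^{-2}\le1/9$ and $\alpha=1/\ln(K/\delta)\le1/2$. Considering separately $p\ge\delta/K$ and $p<\delta/K$ shows that
$$p\le p^{1-\alpha}\le e\,(p+\delta/K)\qquad\text{for }p\in[0,1].\tag{5}$$
Write $\mathbb E_t$ for expectation given $\mathcal H_{t-1}$. Define
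$$p_j=\Pr(J=j\mid\mathcal H_{t-1}),\qquad\nu_j=\mathbb E_t[\mu\mid J=j],\qquad v_j=\nu_j-\mathbb E_t\mu,$$
omitting indices with $p_j=0$. Put $\bar a_j=(a_j,1)$ and $\bar v_j=(v_j,0)$. Our potential is
$$\Psi_t=\ln\det M,\qquad M=\delta I_{d+1}+\sum_jp_j^{1-\alpha}\bar a_j\bar a_j^\top.$$
By (5), $\delta I\preceq M\preceq7I$, and the last diagonal entry of $M$ is at most $4$. The leverages $l_j=\|\bar a_j\|^2_{M^{-1}}$ satisfy
$$l_j\ge\tfrac14,\qquad\sum_jp_jl_j\le d+1.\tag{6}$$
The first bound follows from $1=(\bar a_j^\top\mathbf e_{d+1})^2\le l_jM_{d+1,d+1}$. The second follows from $\sum_jp_j\bar a_j\bar a_j^\top\preceq M$.

*Step 1: bounding the squared regret.* Let $J'$ be the label of the posterior sample in round $t$. Given the history, $J$ and $J'$ are independent with law $p$, and $\|x_t-a_{J'}\|\le\sqrt\delta$. On the event $\{J=j,\,J'=k\}$,
$$D_t\le(a_j-a_k)^\top\nu_j+2\sqrt{d\delta}.$$
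The arm $a_k$ is within $\sqrt{d\delta}$ of optimal whenever the label is $k$, so $(a_j-a_k)^\top\nu_k\le\sqrt{d\delta}$. Hence
$$0\le D_t\le(a_j-a_k)^\top(v_j-v_k)+3\sqrt{d\delta}.\tag{7}$$
Let $G=\sum_jp_jl_j\|\bar v_j\|_M^2$. Cauchy–Schwarz, (5) and (6) give
$$\sum_jp_j(a_j^\top v_j)^2\le G,\qquad\sum_{j,k}p_jp_k(a_k^\top v_j)^2\le\sum_jp_j\|\bar v_j\|_M^2\le4G.$$
The right side of (7) expands into five terms. Squaring and averaging gives $\mathbb E_tD_t^2\le50G+45d\delta$.

Next, by (5), $\|x_t-a_{J'}\|^2\le\delta$ and $\|v_j\|^2\le4d$,
$$\|\bar v_j\|_M^2\le e\,\mathbb E_t(a_{J'}^\top v_j)^2+(1+e)\delta\|v_j\|^2\le2e\,\mathbb E_t(x_t^\top v_j)^2+37d\delta.$$
Define $I_t=\sum_jp_jl_j\,\mathbb E_t(x_t^\top v_j)^2$. Using (6) again, we conclude that
$$\mathbb E_tD_t^2\le100e\,I_t+O(d^2\delta).\tag{8}$$

*Step 2: the decrease of the potential.* Condition also on $x_t=x$. Let $g_j$ be the density of $y_t$ given $J=j$, and let $g=\sum_jp_jg_j$. The updated posterior is $p'_j=p_jg_j(y_t)/g(y_t)$. Put ${\rm Hel}_j^2=\int(\sqrt{g_j}-\sqrt g)^2$.

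The weighted AM–GM inequality gives $g_j^{1-\alpha}g^\alpha\le(1-2\alpha)g_j+2\alpha\sqrt{g_jg}$. Therefore
$$\mathbb E_t\big[(p_j')^{1-\alpha}\mid x_t=x\big]=p_j^{1-\alpha}\int g_j^{1-\alpha}g^\alpha\le p_j^{1-\alpha}\big(1-\alpha\,{\rm Hel}_j^2\big).$$
Both densities have second moment at most $2$. By Cauchy–Schwarz,
$$(x^\top v_j)^2=\Big(\int y\,(g_j-g)\Big)^2\le{\rm Hel}_j^2\int y^2(\sqrt{g_j}+\sqrt g)^2\le8\,{\rm Hel}_j^2.$$
Concavity of $\ln\det$ gives $\Psi_{t+1}-\Psi_t\le\sum_jl_j\big((p'_j)^{1-\alpha}-p_j^{1-\alpha}\big)$. Combining these bounds with $p_j^{1-\alpha}\ge p_j$ yields
$$\mathbb E_t[\Psi_t-\Psi_{t+1}]\ge\alpha I_t/8.$$

The potential stays in an interval of length $(d+1)\ln(7/\delta)$. Thus $\sum_t\mathbb EI_t\le8\alpha^{-1}(d+1)\ln(7/\delta)$, and summing (8) proves the lemma. ∎

### A.6 Proof of Theorem 4.4

We verify the hypotheses of Lemma A.3. Batches that end after round $T$ have no influence on the arms played in the first $T$ rounds. For them we may use (1) with a fresh $\xi_s$ and $\tilde c_s=0$.

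Consider any other batch. Its size $n$ satisfies $64\ln T\le n\le T$ if $c\ge6$. Let $v\le1/4$ be the variance of the arm's reward, and let $C_s$ be the budget spent in the batch. Clipping does not increase the size of any perturbation.

Let $S$ be the centered sum of the clean rewards. By Lemma C.2, we can couple $S$ with a standard normal $Z$, independent of everything preceding the batch, so that $|S-\sqrt{nv}Z|=O(\ln T)$ with probability at least $1-T^{-2}$.

Write the added noise as $\sqrt{(1-\hat v_s)/n}\;\omega$, where $\omega$ is standard normal. Then (1) holds with the standard normal $\xi_s=\sqrt vZ+\sqrt{1-v}\,\omega$ and with
$$|\tilde c_s|\le C_s+|S-\sqrt{nv}Z|+\sqrt n\,|\hat v_s-v|\,|\omega|.$$
The attack moves the empirical variance by at most $4C_s/n$. Apply Hoeffding's inequality to the clean rewards and to their squares. With probability $1-O(T^{-2})$,
$$|\hat v_s-v|\le4C_s/n+3\sqrt{\ln T/n}\qquad\text{and}\qquad|\omega|\le2\sqrt{\ln T}.$$
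On these events, $|\tilde c_s|\le2C_s+O(\ln T)$.

A union bound and Lemma A.1(c) show that, with probability $1-O(1/T)$,
$$\Big(\sum_s\tilde c_s^2\Big)^{1/2}\le2C+O\big(\sqrt{\overline B}\,\ln T\big)\le\overline C,$$
provided $c$ is large enough. Lemma A.3 applies with $p=O(1/T)$. Inequality (2) and Theorem 4.3 complete the proof. ∎

## B Proof for Section 5

Auxiliary notation in this appendix is independent of Appendix A.

### B.1 Proof of Theorem 5.1

Throughout, $d$ is sufficiently large. The hypotheses imply $T\ge d^3C^2$. Let $c_0\le1/3$ be a small absolute constant, fixed below, and set
$$m=\lfloor d/2\rfloor-1,\qquad H=c_0h,\qquad\Gamma=\frac{\sqrt H}{250\ln d}.$$
If $(\mu,x^*)$ takes at most $K'$ values, Lemma A.4 with $J=(\mu,x^*)$ shows that TS satisfies
$$\sum_{t\le T}\mathbb E\Delta(x_t)^2=O\big(d\ln(K'dT)\ln(dT)\big).\tag{9}$$

**The case $\Gamma<16$.** This case includes $N=d$, and it suffices to prove a bound of $\Omega(dC)$. We use the standard attack that hides the best arm (cf. Bogunovic et al., 2021).

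Take the arms $\mathbf e_1,\dots,\mathbf e_d$ and $\mu=\mathbf e_k$, with $k$ uniform. All gaps are $0$ or $1$, so (9) gives $R_{\rm TS}(T)=O(d\ln^2T)\le C$.

The attacker subtracts $1$ from the first $C$ rewards of arm $k$. The learner then sees pure noise until it pulls that arm for the $(C+1)$-th time. In $\lfloor dC/2\rfloor$ rounds of pure noise, at most half of the arms are pulled more than $C$ times. With probability at least $1/2$, the regret is therefore at least $\lfloor dC/2\rfloor-C\ge dC/4$.

**The code.** From now on $\Gamma\ge16$, so $H\ge4000^2\ln^2d$. Let $K=\lceil e^H\rceil$ and $\gamma=\mathcal N(0,I_m/m)$. Draw $w_1,\dots,w_{2K}$ independently from $\gamma$. Let $\nu_1$ and $\nu_2$ be the uniform distributions on the first and last $K$ of these vectors.

With positive probability, both of the following hold:
$$\big|w_k^\top w_l-\mathbf 1\{k=l\}\big|\le\tfrac14\qquad\text{for all }k,l,\tag{10}$$
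$$\sup_{\deg P\le2}\big|\nu_i(P>0)-\gamma(P>0)\big|=O(m/\sqrt K)\qquad\text{for }i=1,2.\tag{11}$$
Indeed, Bernstein's inequality shows that each pair violates (10) with probability $e^{-\Omega(m)}$. For small $c_0$, (10) therefore fails with probability at most $1/4$. By Lemma C.1 and Markov's inequality, (11) also fails with probability at most $1/4$. We fix vectors satisfying both.

**The instance.** Set
$$\theta=\frac1{2\sqrt m},\qquad A=\Gamma\theta,\qquad G=m\Gamma C,\qquad\tau=\frac GT.$$
Then $16\theta\le A\le1/2$ and $\tau\le1/(8\sqrt T)\le\theta$. We work in $\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R$, adding a zero coordinate if $d$ is odd. There are two types of arms:

- *code arms* $\frac12(w_l,0,0,\pm1)$, for $l\le K$;
- *probe arms* $\frac12(0,\pm\mathbf e_i,1,0)$, for $i\le m$. We call these two arms *pair $i$*.

Their number is $2K+2m\le e^h\le N$. The prior draws $k\in\{1,\dots,2K\}$ and $\sigma\in\{\pm1\}^m$ uniformly and independently, and sets
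$$\mu=(Aw_k,\ \theta\sigma,\ A/2,\ \tau\chi),\qquad\chi=\prod_i\sigma_i.$$
All arms and parameters lie in the unit ball.

Twice the mean reward equals $Aw_l^\top w_k\pm\tau\chi$ for a code arm, and $A/2\pm\theta\sigma_i$ for a probe arm. By (10), the gaps are as follows.

- If $k\le K$, the unique optimal arm is $\frac12(w_k,0,0,\chi)$. Its *twin* $\frac12(w_k,0,0,-\chi)$ has gap $\tau$. Every other arm has gap at least $A/16\ge\theta$.
- If $k>K$, the optimal arms are the $m$ probes $\frac12(0,\sigma_i\mathbf e_i,1,0)$. Every other arm has gap at least $\theta$.

Put $\delta=d^{-3}$, $n_0=\lceil32\theta^{-2}\ln d\rceil$ and $n=8mn_0$. We use three lemmas.

**Lemma B.1.** *For every algorithm, the laws of the clean history $\mathcal H_n$ given $k\le K$ and given $k>K$ are within $6\delta$ in total variation.*

**Lemma B.2.** *$R_{\rm TS}(T)\le C$.*

**Lemma B.3.** *For every algorithm, some attack with budget $C$ forces $\mathbb E[\mathcal R(T)]\ge G/144$.*

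Since $G=\Omega(d\sqrt h\,C/\ln d)$, Lemmas B.2 and B.3 prove the theorem. ∎

### B.2 Proof of Lemma B.1

Fix $\sigma$. For a distribution $\nu$ on $\mathbb R^m$, let $P_\nu$ be the law of $\mathcal H_n$ when $w_k$ is replaced in $\mu$ by $w\sim\nu$. It suffices to show that ${\rm TV}(P_{\nu_i},P_\gamma)\le3\delta$ for $i=1,2$.

Work in the model $w\sim\gamma$. Let $\Lambda(\cdot)$ be the density, relative to $\gamma$, of the posterior of $w$ given $\mathcal H_n$. Then $\ln\Lambda$ is a polynomial of degree at most two, and $dP_\nu/dP_\gamma=\int\Lambda\,d\nu$.

We first bound $\Lambda$ at the true $w$. Given $(\mathcal H_{t-1},x_t)$, the deviation $u_t$ of $x_t^\top\mu$ from its conditional mean is Gaussian, with variance $s_t^2\le s^2:=A^2/m$. Let $\xi_t$ be the noise in round $t$. Bayes' rule gives
$$\ln\Lambda(w)=\sum_{t\le n}\Big[\frac{\ln(1+s_t^2)}2+\frac{(\xi_t+u_t)^2}{2(1+s_t^2)}-\frac{\xi_t^2}2\Big]\le\frac{ns^2}2+\sum_t\Big(\xi_tu_t-\frac{u_t^2}2\Big)+\sum_tu_t^2.$$
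We have $\mathbb E\exp\sum_t(\xi_tu_t-u_t^2/2)=1$. By convexity,
$$\mathbb E\exp\frac{\sum_tu_t^2}{4ns^2}\le\frac1n\sum_t\mathbb E\exp\frac{u_t^2}{4s^2}\le\sqrt2.$$
Our parameters satisfy $ns^2\le264\,\Gamma^2\ln d\le H/(160\ln d)$. Two applications of Markov's inequality show that, with probability at least $1-2\delta$,
$$\ln\Lambda(w)\le(1+5ns^2)\ln(2/\delta)\le4\ln d+H/8\le H/4.\tag{12}$$

Now integrate (11) over the level sets $\{\Lambda>u\}$ for $0<u<e^{H/4}$. For every history,
$$\int\Lambda\,d\nu_i\ge\int\min\{\Lambda,e^{H/4}\}\,d\gamma-O(me^{-H/4})\ge\Pr\big(\Lambda(w)\le e^{H/4}\mid\mathcal H_n\big)-\delta.$$
Together with (12), this gives ${\rm TV}(P_{\nu_i},P_\gamma)=\mathbb E\big(1-\int\Lambda\,d\nu_i\big)_+\le3\delta$. ∎

### B.3 Proof of Lemma B.2

Let $\pi_t=\Pr(k>K\mid\mathcal H_t)$. This is a martingale. The quantity $\mathbb E|\pi_n-\frac12|$ equals half of the distance in Lemma B.1, so it is at most $3\delta$. By Doob's inequality, the event $E=\{\pi_t\ge1/4\text{ for all }t\le n\}$ has probability at least $1-12\delta$.

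In round $t$, TS plays pair $i$ with conditional probability $\pi_{t-1}/m$. Compare the number of such pulls with a ${\rm Binomial}(n,1/(4m))$ variable, whose mean is $2n_0$. The probability that $E$ holds and pair $i$ has fewer than $n_0$ pulls by round $n$ is at most $e^{-n_0/4}\le d^{-4}$.

After subtracting $A/4$ and correcting for the sign of the arm, the successive rewards of pair $i$ are independent $\mathcal N(\theta\sigma_i/2,1)$ variables. The sum of the first $n_0$ has the wrong sign with probability at most $e^{-n_0\theta^2/8}\le d^{-4}$.

Hence some function of $\mathcal H_n$ equals $\chi$ except with probability $12\delta+2md^{-4}\le13\delta$. By Lemma C.4, in each round after $n$, TS samples the wrong parity with probability at most $26\delta$.

TS plays the twin only when it samples the wrong parity. Every other arm satisfies $\Delta\le\Delta^2/\theta$. Applying (9) with $\ln K'=O(d)$ gives
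$$R_{\rm TS}(T)\le\frac1\theta\sum_t\mathbb E\Delta(x_t)^2+\tau n+26\delta\tau T=O\big(d^{5/2}\ln^2T+d^2\ln d+d^{-3/2}C\big).$$
Since $C\ge d^3\ln^2T$, this is $O(C/\sqrt d)$, which is at most $C$ for large $d$. ∎

### B.4 Proof of Lemma B.3

Suppose that the algorithm has regret below $G/144$ without an attack, since otherwise we are done. Condition on $k\le K$. The conditional expected regret is at most $G/72$.

Each probe costs at least $A/16$, so the expected number of probe pulls is at most $\frac29mC/\theta$. Fix a pair $i$ whose expected number of pulls is at most $\frac29C/\theta$. Let $E_{k,\sigma}$ be the set of histories in which:

- pair $i$ is pulled at most $C/\theta$ times, and
- the arm that is optimal for $(k,\sigma)$ is pulled more than $T/2$ times.

By Markov's inequality, the first condition fails with probability at most $2/9$. Failure of the second costs at least $\tau T/2=G/2$, so it has probability at most $1/36$. Thus $E_{k,\sigma}$ has probability at least $3/4$, on average over $k\le K$ and $\sigma$.

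Define the following attack. On the first $\lfloor C/\theta\rfloor$ pulls of pair $i$, shift the reward by $\pm\theta$ so that its mean corresponds to the opposite value of the $i$-th sign. This costs at most $C$.

Let $\sigma'$ be $\sigma$ with coordinate $i$ reversed. Compare the clean run at $(k,\sigma)$ with the run at $(k,\sigma')$ in which the attack continues without a budget limit. The observed probe means agree, and the code means differ by $\tau$. By Lemma C.3, the two laws are within $\tau\sqrt T/2\le1/16$ in total variation.

The limited and unlimited attacks coincide on $E_{k,\sigma}$. Hence, at $(k,\sigma')$ under the limited attack, $E_{k,\sigma}$ has average probability at least $1/2$. The parity is now reversed, so on this event the algorithm plays the twin more than $T/2$ times and loses at least $G/2$.

Finally, $\sigma'$ is uniform and $\Pr(k\le K)=1/2$. The Bayesian regret under the attack is therefore at least $G/8$. ∎

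### B.5 Proof of Proposition 5.2

In both parts, $\sigma$ is a uniform sign and $\tau=1/(4\sqrt T)$. Suppose that $\sigma$ affects the observations only through two arms $\pm\mathbf e_1$ with means $\pm\sigma\tau$. By Lemma C.3, the two laws of the history are then within $1/4$ in total variation. In any given round, the learner fails to choose $\sigma\mathbf e_1$ with probability at least $3/8$.

(a) Take the arms $\pm\mathbf e_1$ and $\mathbf e_2$, and let $\mu=(\sigma\tau,\,-\frac12+\sigma/\sqrt C)$. The gap of $\mathbf e_2$ lies in $[\frac14,1]$. Pulling it $\lceil2C\ln T\rceil$ times identifies $\sigma$ with error probability at most $1/T$. Committing afterwards gives clean regret $O(C\ln C)$.

The attacker cancels the term $\sigma/\sqrt C$ on the first $\lfloor\sqrt T\rfloor$ pulls of $\mathbf e_2$, at cost at most $C$. A learner that pulls $\mathbf e_2$ more often has already lost $\sqrt T/4$. So $\min\{\mathcal R(T),\sqrt T/4\}$ has the same law as under unlimited cancellation.

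This minimum is at least $\tau$ times the number of suboptimal pulls. Its expectation is therefore at least $3\tau T/8=3C^{3/2}/32$.

(b) In each round, with probability $p=C/T$, both arms have feature $\mathbf e_2$. We call such a round *informative*. Otherwise the features are $\pm\mathbf e_1$. Let $\mu=\sigma(\tau,\frac12)$.

After $j$ informative rounds, $\sigma$ can be estimated with error probability at most $e^{-j/8}$. Averaging over $j$ bounds the error before round $t$ by $(1-p/9)^{t-1}$. By Lemma C.4,
$$R_{\rm TS}(T)\le4\tau\sum_{t\ge1}(1-p/9)^{t-1}=9\sqrt T/C.$$

The attacker cancels the mean in the first $2C$ informative rounds, at cost at most $C$. By Markov's inequality, with probability at least $1/2$ there are no further informative rounds. Given any such context sequence, at least $T/2$ rounds each have expected regret at least $\frac38\cdot2\tau$. The Bayesian regret is thus at least $3\sqrt T/64$. ∎

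## C Inequalities

**Lemma C.1** (Dudley, 1978; Vershynin, 2018, Theorem 8.3.23). *Let $\nu$ be the empirical distribution of $K$ independent samples from $\gamma$. For a class of sets of VC dimension $D\ge1$, we have $\mathbb E\sup_F|\nu(F)-\gamma(F)|=O(\sqrt{D/K})$. The sets $\{P>0\}$, where $P$ is a polynomial of degree at most two on $\mathbb R^m$, have VC dimension at most $\binom{m+2}2$.*

**Lemma C.2** (Sakhanenko, 1984; see Zaitsev, 2003, Theorem 1). *Let $S$ be a sum of $n$ independent centered variables, each bounded by $1$ in absolute value and with variance $v$. Then $S$ can be coupled with a standard normal $Z$ so that $\mathbb E\exp(c|S-\sqrt{nv}Z|)\le1+\sqrt n$, where $c>0$ is an absolute constant.*

**Lemma C.3.** *Suppose two bandits have unit-variance Gaussian rewards, and the means of each arm differ by at most $u$. For any algorithm, the laws of the $T$-round history are within $u\sqrt T/2$ in total variation.*

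*Proof.* The chain rule bounds the Kullback–Leibler divergence by $Tu^2/2$. Apply Pinsker's inequality. ∎

**Lemma C.4.** *Let $\hat\chi$ be an estimate of a discrete parameter $\chi$ computed from the history, and let $\tilde\chi$ be a posterior sample of $\chi$. Then $\Pr(\tilde\chi\ne\chi)\le2\Pr(\hat\chi\ne\chi)$.*

*Proof.* The pairs $(\hat\chi,\tilde\chi)$ and $(\hat\chi,\chi)$ have the same law. If $\tilde\chi\ne\chi$, at least one of the two differs from $\hat\chi$. ∎
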